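# Hermitian Dynamic Mode Decomposition with Random Dictionaries Resolves Chaotic Spectra Down to the Eigenvalue Spacing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral measures computed by Hermitian Dynamic Mode Decomposition (DMD) are known to converge weakly. We show that, for chaotic flows, randomizing the dictionary can turn logarithmic convergence into polynomial convergence. For the geodesic flow of a hyperbolic surface and the first $N$ Laplace eigenfunctions, the error is at least $c/\log N$. With $N$ independent Gaussian random fields instead, the error on bounded intervals is $O(N^{-(d-1)/(2d)}\log^2N)$, for every mixing volume-preserving Anosov flow in dimension $d$. The spectral density is then recovered down to the scale $N^{-(d-1)/d}$, up to logarithms, and this scale is optimal. The reason is that a random finite section, although exactly Hermitian, behaves like the original operator with a small viscosity. We prove this as a local law for arbitrary, possibly unbounded, self-adjoint operators.

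## 1. Introduction

Let
$$\dot x=X(x),\qquad x\in\Omega, \tag{1.1}$$
be a smooth volume-preserving flow on a closed connected Riemannian manifold of dimension $d$. The vector field is unknown, and one observes finitely many functions and their time derivatives at sample points. The flow acts on observables through the unitary Koopman group $e^{it\mathcal L}$, where $\mathcal L=-iX$. If the flow is mixing, $\mathcal L$ has no nonconstant eigenfunctions, and the objects to compute are its spectral measures.

Extended DMD [1] and its version for generators [2] approximate the compression of $\mathcal L$ to the span of a dictionary of $N$ observables. Hermitian DMD [3, 4] also enforces self-adjointness. Boullé and Colbrook [5] proved that its spectral measures converge weakly, by means of a theorem on finite sections of unbounded operators. Their result covers (1.1), but it does not say how fine a spectral feature a dictionary of size $N$ can resolve.

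For chaotic flows there is reason to expect a poor answer. A dictionary chosen without knowledge of the flow resolves wave numbers up to about $N^{1/d}$. Exponential stretching carries an observable to this cutoff in a time of order $\log N$. A Hermitian model conserves energy, so what reaches the cutoff may come back. This suggests a spectral resolution of only $1/\log N$.

We prove that this barrier is real for the standard spectral dictionary and that a random dictionary removes it. With $\mathcal T=N^{1-1/d}$, the results are as follows.

| | Laplace eigenfunctions, hyperbolic geodesic flow (Theorem 6.1) | Gaussian dictionary, any mixing Anosov flow (Theorem 5.4) |
|---|---|---|
| Error in the mass of intervals | at least $c/\log N$ | $O(\mathcal T^{-1/2}\log^2N)$ |
| Finest resolved scale | no finer than $c/\log N$ | $1/\mathcal T$, up to a factor $\log^4N$ |
| Correlation functions | can fail by time $N^\delta$, for any $\delta>0$ | converge uniformly up to time $o(\mathcal T/\log^4N)$ |

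The algorithm is unchanged, and the dictionary depends on neither the flow nor the observable. The explanation is Theorem 4.2. If the dictionary has covariance $Q^{-1}$, then matrix elements of the computed resolvent are close to those of $(\mathcal L-z-i\kappa Q)^{-1}$ for a deterministic number $\kappa$. For flows, $\kappa$ is asymptotically positive, so it acts as a viscosity.

Polynomial rates were previously available for delay dictionaries, which are built from the dynamics and a chosen observable [6]. Other approaches replace the finite section by resolvent computations [7] or add diffusion explicitly [8]. Random features have recently been used for Koopman generators [9], where spectral convergence is listed as a limitation.

The proofs draw on two bodies of work. For positive semidefinite problems, random compression is known to act as ridge regularization [10, 11], and our equation for $\kappa$ is the complex analogue of the one in [11]. Dimension-free results of this kind appear in [12, 13]. We add dictionary elements one at a time along a martingale, following Cheng and Montanari [12] and the method of characteristics [14]. Here the operator is indefinite, the point $z$ lies next to the bulk of its spectrum, and the estimate must reach the eigenvalue spacing. On the dynamical side, we use the anisotropic spaces of Faure and Sjöstrand [15]. Dyatlov and Zworski [16] proved stability of Anosov resonances under a Laplacian viscosity, and Lemma 5.2 adapts their idea to complex viscosities of higher order.

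Section 2 fixes notation, and Section 3 introduces random dictionaries. Section 4 proves the general local law. Section 5 applies it to Anosov flows, and Section 6 gives the example with logarithmic convergence.

## 2. Preliminaries

### 2.1. Finite sections and spectral measures

Let $\mathcal L$ be self-adjoint on an infinite-dimensional separable Hilbert space $\mathcal H$. Inner products are linear in the first argument, and $\|\cdot\|_{\mathrm F}$ is the Hilbert–Schmidt norm. Given $\psi_1,\psi_2,\ldots\in\mathcal D(\mathcal L)$, let $\mathcal P_N$ be the orthogonal projection onto $V_N=\operatorname{span}\{\psi_1,\dots,\psi_N\}$, and put $\mathcal L_N=\mathcal P_N\mathcal L\mathcal P_N^*$.

We write $\mu_g$ for the spectral measure of $\mathcal L$ with respect to $g$, and $\mu_{g,N}$ for that of $\mathcal L_N$ with respect to $\mathcal P_Ng$. Their Stieltjes transforms are
$$m(z)=\int\frac{d\mu_g(\lambda)}{\lambda-z},\qquad m_N(z)=\int\frac{d\mu_{g,N}(\lambda)}{\lambda-z},\qquad \eta=\operatorname{Im}z>0 .$$
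Thus $\pi^{-1}\operatorname{Im}m_N(\lambda+i\eta)$ is the computed measure smoothed by a Poisson kernel of width $\eta$.

### 2.2. Hermitian DMD

From $M$ snapshots one forms quadrature approximations
$$\mathbf G_{jk}\approx\langle\psi_k,\psi_j\rangle,\qquad \mathbf A_{jk}\approx\langle\mathcal L\psi_k,\psi_j\rangle,\qquad \mathbf b_j\approx\langle g,\psi_j\rangle .$$
The Hermitian DMD matrix is $\mathbf G^{-1}(\mathbf A+\mathbf A^*)/2$ [5]. Its spectral measure for $g$ has Stieltjes transform
$$\mathbf b^*\big(\tfrac12(\mathbf A+\mathbf A^*)-z\mathbf G\big)^{-1}\mathbf b, \tag{2.1}$$
which equals $m_N(z)$ in the large-data limit. We work in this limit and return to finite $M$ in Corollary 5.6.

### 2.3. Gaussian estimates

Let $\xi=(\xi_r)$ have independent standard Gaussian coordinates, all real or all complex, in an orthonormal basis $(e_r)$. We use three standard facts [17]. They pass to infinite dimensions by truncation.

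- **(G1)** For trace-class $A$, the variable $\langle A\xi,\xi\rangle-\operatorname{tr}A$ is centered and has subexponential norm at most $C\|A\|_{\mathrm F}$.
- **(G2)** If martingale differences $\chi_j$ have conditional subexponential norms bounded by constants $\theta_j$, then $|\sum\chi_j|\le Ct(\sum\theta_j^2)^{1/2}$ with probability at least $1-4e^{-t}$, for $t\ge1$.
- **(G3)** Let $\Xi$ have $k$ independent columns distributed as $\xi$. With probability at least $1-Ce^{-ck}$, we have $\|A\Xi\|\le C(\|A\|_{\mathrm F}+\sqrt k\|A\|)$. With the same probability, a $k\times n$ Gaussian matrix with $n\le k/2$ has least singular value at least $c\sqrt k$.

## 3. Random dictionaries

**Assumption 3.1.** The operator $S$ satisfies $Se_r=\sigma_re_r$ with $\sigma_1\ge\sigma_2\ge\dots>0$. Its range lies in $\mathcal D(\mathcal L)$, and both $S$ and $\mathcal LS$ are Hilbert–Schmidt. The dictionary elements $\psi_j$ are independent copies of $\sum_r\xi_rSe_r$.

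The series converges almost surely in the graph norm. Let $\Pi_n$ be the projection onto the span of $e_1,\dots,e_n$. Fix $z$ in the upper half-plane and set
$$Q=S^{-2},\qquad T=i(\mathcal L-z),\qquad B=STS .$$
Then $T$ is normal with real part $\eta$, and $B$ is trace class with nonnegative real part.

### 3.1. From viscosity to finite sections

The following family of operators contains both a viscous problem and the Galerkin problem.

**Lemma 3.2.** *Let $V\subset\mathcal D(\mathcal L)$ be finite-dimensional and let $\operatorname{Re}\tau\ge0$. For each $u\in\mathcal D(\mathcal L)$ there is a unique $y=Y(V,\tau)u$ such that*
$$y\perp V,\qquad u-(T^{-1}+\tau S^2)y\in V .$$
*The map $Y=Y(V,\tau)$ is bounded from the graph norm to $\mathcal H$. Define $Y^\sharp$ in the same way from $T^*$ and $\bar\tau$. Then $\langle Yu,u'\rangle=\langle u,Y^\sharp u'\rangle$, and*
$$\operatorname{Re}\langle Yu,u\rangle=\eta\|T^{-1}Yu\|^2+\operatorname{Re}\tau\,\|SYu\|^2. \tag{3.1}$$
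*If $\tilde Y=Y(V,\tilde\tau)$ and $\psi\in\mathcal D(\mathcal L)\setminus V$, then*
$$\tilde Y-Y=(\tau-\tilde\tau)\tilde YS^2Y=(\tau-\tilde\tau)YS^2\tilde Y, \tag{3.2}$$
$$Y(V+\mathbb C\psi,\tau)u=Yu-\frac{\langle Yu,\psi\rangle}{\langle Y\psi,\psi\rangle}Y\psi. \tag{3.3}$$

*Proof.* Put $W=T^{-1}+\tau S^2$. For $y\ne0$,
$$\operatorname{Re}\langle Wy,y\rangle=\eta\|T^{-1}y\|^2+\operatorname{Re}\tau\|Sy\|^2>0 .$$
Hence the map $(v,y)\mapsto T(v+Wy)$ on $V\oplus V^\perp$ is injective. It is a compact perturbation of the identity, so it is invertible. This defines $Y$ and gives (3.1). Both sides of the adjoint relation equal $\langle WYu,Y^\sharp u'\rangle$.

The definition gives $Yu=\tilde Y(u-(\tau-\tilde\tau)S^2Yu)$. Together with the same identity with $\tau$ and $\tilde\tau$ exchanged, this is (3.2). In (3.3), the denominator is nonzero by (3.1), and the right-hand side satisfies both defining conditions for $V+\mathbb C\psi$. ∎

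For $g\in\mathcal H$, put $y=YT^{-1}g$ and $w=T^{-1}(g-y)$, and define
$$h(V,\tau)=\langle w,g\rangle=\langle T^{-1}g,g\rangle-\langle YT^{-1}g,T^{-*}g\rangle. \tag{3.4}$$
Since $g=Tw+y$ and $w-\tau S^2y\in V$, we have $\operatorname{Re}h=\eta\|w\|^2+\operatorname{Re}\tau\|Sy\|^2$. Also $T^{-1}y=T^{-1}g-w$ and $\eta\|T^{-1}g\|^2=\operatorname{Im}m(z)$. Therefore
$$\eta\|T^{-1}y\|^2+\operatorname{Re}\tau\|Sy\|^2\le2\operatorname{Im}m(z)+2\operatorname{Re}h. \tag{3.5}$$
The same bound holds for $y=Y^\sharp T^{-*}g$, because the adjoint problem replaces $h$ by $\bar h$.

When $\tau=0$, the vector $w$ is the Galerkin solution of $Tw=g$. When $V=\{0\}$ and $\tau=1/\kappa$ with $\operatorname{Re}\kappa>0$, it solves $(T+\kappa Q)w=g$. Thus
$$h(V_N,0)=-im_N(z),\qquad h(\{0\},1/\kappa)=-i\langle\mathcal R_\kappa g,g\rangle, \tag{3.6}$$
where
$$\mathcal R_\kappa=(\mathcal L-z-i\kappa Q)^{-1}=iS(B+\kappa)^{-1}S .$$

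### 3.2. The effective viscosity

**Lemma 3.3.** *There is exactly one $\kappa=\kappa_N(z)$ with $\operatorname{Re}\kappa>0$ and*
$$\operatorname{tr}B(B+\kappa)^{-1}=N. \tag{3.7}$$

*Proof.* Let $E=B(B+\kappa)^{-1}$ and $Y=Y(\{0\},1/\kappa)$. The definition of $Y$ gives $SYS=\kappa E$ and $T^{-1}YS=S(I-E)$. We seek a fixed point of the holomorphic function $f(\kappa)=N^{-1}\operatorname{tr}SYS$. By (3.1),
$$N\operatorname{Re}f=\eta\|S(I-E)\|_{\mathrm F}^2+\operatorname{Re}\kappa\,\|E\|_{\mathrm F}^2>0 .$$
Moreover $N|f|\le\|S(I-E)\|_{\mathrm F}\|TS\|_{\mathrm F}$. These two relations give $N|f|\le\|TS\|_{\mathrm F}^2/\eta$.

By Brouwer's theorem, $f+\delta$ has a fixed point for each $\delta>0$. At this point $\operatorname{Re}\kappa\ge\operatorname{Re}f$, so $\|E\|_{\mathrm F}^2\le N$. Hence $\|\Pi_{4N}(I-E)\|_{\mathrm F}\ge\sqrt N$, and so $\operatorname{Re}\kappa\ge\eta\sigma_{4N}^2$. Letting $\delta\to0$ along a subsequence gives a solution. It is unique by the Schwarz lemma, since the bounded map $f$ is not the identity. ∎

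## 4. A general local law

This section uses only Assumption 3.1. With $n=\lfloor N/8\rfloor$ and $\kappa=\kappa_N(z)$, define
$$\rho^2=\|TS(I-\Pi_n)\|^2+\frac1N\|TS(I-\Pi_n)\|_{\mathrm F}^2,\qquad 
\nu=N\min\left\{\frac{(\operatorname{Re}\kappa)^2}{|\kappa|^2},\ \frac{\eta\operatorname{Re}\kappa}{\rho^2}\right\}.$$
The number $\nu$ plays the role of the number of eigenvalues in a window of width $\eta$.

### 4.1. Coercivity

We will let $\tau$ decrease to zero, so the last term of (3.1) eventually gives no control. The next lemma replaces it. It is a form of the range-finder estimate of [18].

**Lemma 4.1.** *There is an absolute constant $C_0\ge2$ such that, with probability at least $1-Ce^{-cN}$,*
$$\|Sy\|^2\le C_0\rho^2\|T^{-1}y\|^2\qquad\text{for all }y\perp V_{\lceil N/2\rceil}. \tag{4.1}$$

*Proof.* Let $A=T^*S(I-\Pi_n)$, so that $(I-\Pi_n)Sy=A^*T^{-1}y$. This vector has norm at most $\rho\|T^{-1}y\|$.

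Let the columns of $\Xi$ be the coefficients of $\psi_1,\dots,\psi_{\lceil N/2\rceil}$. Orthogonality to these functions reads
$$(\Pi_n\Xi)^*\Pi_nSy=-(A\Xi)^*T^{-1}y .$$
By (G3), it follows that $c\sqrt N\|\Pi_nSy\|\le C\sqrt N\rho\|T^{-1}y\|$. ∎

### 4.2. The local law

**Theorem 4.2.** *For each $q>0$ there are constants $K$ and $C$, depending only on $q$, with the following property. Suppose that Assumption 3.1 holds, $N\ge2$, and $\nu\ge K\log^4N$. Then for each $g\in\mathcal H$, with probability at least $1-N^{-q}$,*
$$|m_N(z)-\langle\mathcal R_\kappa g,g\rangle|\le\frac{C\log^2N}{\sqrt\nu}\big(\operatorname{Im}m(z)+\operatorname{Im}\langle\mathcal R_\kappa g,g\rangle\big), \tag{4.2}$$
$$|\operatorname{tr}(\mathcal L_N-z)^{-1}-\operatorname{tr}\mathcal R_\kappa|\le C\eta^{-1}\sqrt N\log^2N. \tag{4.3}$$

*Proof.* We move between the two problems in (3.6), adding one dictionary element at each step. Constants $C$ do not depend on $K$. Since $\nu\le N$, taking $K$ large also makes $N$ large. Write $L=\log N$.

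Multiplying $S$ by a positive constant changes none of $V_N$, $\mathcal R_\kappa$ and $\nu$. We may therefore assume that $\zeta=N\kappa$ has modulus one. Put $\gamma=\operatorname{Re}\zeta$ and, for $0\le k\le N$,
$$\tau_k=\frac{N-k}{\zeta},\quad Y_k=Y(V_k,\tau_k),\quad Z_k=SY_kS,\quad \delta_k=\operatorname{tr}Z_k-\zeta,\quad h_k=h(V_k,\tau_k).$$
Equation (3.7) says that $\delta_0=0$. Let $P=\operatorname{Im}m(z)+\operatorname{Re}h_0$.

*Step 1: bounds at a good index.* Set $J=\nu/(C_0\gamma^2)$, so that $J\le N/2$ and $\gamma J\le\eta/(C_0\rho^2)$. Define
$$\ell_k=\begin{cases}N-k,&k<N/2,\\ N-k+J,&k\ge N/2.\end{cases}$$
Then $\ell_k\ge J$, and comparison with $N-k+J$ gives
$$\gamma^2\ell_k\ge\frac{KL^4}{C_0},\qquad \sum_{j\le l<k}\frac1{\ell_l}\le\log\frac{\ell_j}{\ell_k}+C,\qquad \sum_{j<k}\ell_j^{-a}\le C\ell_k^{1-a} \tag{4.4}$$
for $a\in\{3/2,2,3\}$.

Call $k$ *good* if $|\delta_k|\le\gamma/L$, $|h_k-h_0|\le P$, and, when $k\ge N/2$, (4.1) holds. This event depends only on $\psi_1,\dots,\psi_k$. At a good index, (3.1) and (4.1) give
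$$\gamma\ell_k\|SY_ku\|^2\le\operatorname{Re}\langle Y_ku,u\rangle. \tag{4.5}$$
The same holds for $Y_k^\sharp$, since $T$ is normal. Taking $u$ in the range of $S$, and using $\operatorname{Re}\operatorname{tr}Z_k\le\gamma(1+1/L)$, we obtain
$$\|Z_k\|\le\frac1{\gamma\ell_k},\qquad\|Z_k\|_{\mathrm F}^2\le\frac{1+1/L}{\ell_k}. \tag{4.6}$$

*Step 2: one increment.* Fix a good $k<N$. Let $\tilde Y=Y(V_k,\tau_{k+1})$ and $\tilde Z=S\tilde YS$. By (3.2),
$$S\tilde Y=(I-Z_k/\zeta)^{-1}SY_k,\qquad S\tilde Y^\sharp=(I-Z_k^*/\bar\zeta)^{-1}SY_k^\sharp .$$
Both prefactors are $I+O(1/(\gamma\ell_k))$. Furthermore,
$$D:=\operatorname{tr}\tilde Z=\operatorname{tr}Z_k+\zeta^{-1}\operatorname{tr}\tilde ZZ_k=\zeta+\delta_k+O(1/\ell_k).$$
Let $\xi$ be the coefficient vector of $\psi_{k+1}$, and put $\alpha_k=\langle\tilde Z\xi,\xi\rangle-D$. By (G1), its conditional subexponential norm is $O(\ell_k^{-1/2})$.

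For a family of pairs $(u_r,u_r')$ in $\mathcal D(\mathcal L)$, put
$$\Phi_k=\sum_r\langle(Y_k-Y_0)u_r,u_r'\rangle,\qquad x_r=SY_ku_r,\qquad x_r'=SY_k^\sharp u_r',$$
and suppose that $\Theta_k=\sum_r\|x_r\|\|x_r'\|$ is finite. Define $\tilde x_r$ and $\tilde x_r'$ in the same way from $\tilde Y$. Let
$$t=\sum_r\langle\tilde x_r,\tilde x_r'\rangle,\qquad \beta=\sum_r\langle\tilde x_r,\xi\rangle\langle\xi,\tilde x_r'\rangle-t,\qquad \chi_k=\frac\beta D-\frac{t\alpha_k}{D^2}.$$
The variable $\chi_k$ is conditionally centered. Equations (3.2) and (3.3) give the exact formulas
$$\Phi_{k+1}-\Phi_k=\frac1\zeta\sum_r\langle x_r,\tilde x_r'\rangle-\frac{t+\beta}{D+\alpha_k},\qquad \frac{t+\beta}{D+\alpha_k}=\frac tD+\frac{D\chi_k}{D+\alpha_k}.$$
Consequently, whenever $|\alpha_k|\le1/4$,
$$|\Phi_{k+1}-\Phi_k+\chi_k|\le\Big(1+\frac CL\Big)\Theta_k|\delta_k|+C|\alpha_k\chi_k|+\frac{C\Theta_k}{\gamma\ell_k}. \tag{4.7}$$

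*Step 3: three families.* In each case below, (G1) bounds the conditional subexponential norm of $\chi_k$ by $C\theta_k$ at a good index.

(a) Take $u_r=u_r'=Se_r$, so that $\Phi_k=\delta_k$. By (4.6), $\Theta_k\le(1+1/L)/\ell_k$. Here $\beta=\langle\tilde Z^2\xi,\xi\rangle-\operatorname{tr}\tilde Z^2$, so we may take $\theta_k=\gamma^{-1}\ell_k^{-3/2}$.

(b) Take the single pair $(T^{-1}g,T^{-*}g)$, so that $\Phi_k=h_0-h_k$. By (3.5) and (4.5), $\Theta_k\le\theta_k:=4P/(\gamma\ell_k)$.

(c) Take $u_r=T^{-1}e_r$ and $u_r'=T^{-*}e_r$. By (3.4) and (3.6), $|\Phi_N|$ is the left-hand side of (4.3). Taking adjoints and using (3.1),
$$\Theta_k\le\|T^{-*}Y_k^\sharp S\|_{\mathrm F}\|T^{-1}Y_kS\|_{\mathrm F}\le\eta^{-1}\operatorname{Re}\operatorname{tr}Z_k\le\theta_k:=2/\eta .$$

Set $\alpha_k=\chi_k=0$ at indices that are not good. By (G2), Lemma 4.1 and a union bound, there is an event of probability at least $1-N^{-q}$ on which (4.1) holds and, for all $k$ and all three families,
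$$|\alpha_k|\le CL\ell_k^{-1/2},\qquad|\chi_k|\le CL\theta_k,\qquad\Big|\sum_{j<k}\chi_j\Big|\le CL\Big(\sum_{j<k}\theta_j^2\Big)^{1/2}.$$
We work on this event.

*Step 4: every index is good.* Suppose that all $j<k$ are good. Summing (4.7) for family (a) and using (4.4),
$$|\delta_k|\le\frac{CL^2}{\gamma\ell_k}+\Big(1+\frac CL\Big)\sum_{j<k}\frac{|\delta_j|}{\ell_j}.$$
The same inequality holds at all earlier indices. Since $\ell_j/\ell_k\le2N$, (4.4) also gives
$$\prod_{j<l<k}\Big(1+\frac{1+C/L}{\ell_l}\Big)\le\frac{C\ell_j}{\ell_k}.$$
The discrete Grönwall inequality now yields
$$|\delta_k|\le\frac{CL^2}{\gamma\ell_k}\Big(1+\sum_{j<k}\frac1{\ell_j}\Big)\le\frac{CL^3}{\gamma\ell_k}. \tag{4.8}$$
For large $K$, this is at most $\gamma/L$ and at most $L\ell_k^{-1/2}$.

For families (b) and (c), the right-hand side of (4.7) at an index $j<k$ is therefore at most $CL^2\theta_j\ell_j^{-1/2}$. Hence
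$$|\Phi_k|\le CL\Big(\sum_{j<k}\theta_j^2\Big)^{1/2}+CL^2\sum_{j<k}\theta_j\ell_j^{-1/2}. \tag{4.9}$$
For (b), this gives
$$|h_k-h_0|\le\frac{CPL^2}{\gamma\sqrt J}\le\frac{CPL^2}{\sqrt\nu},$$
which is at most $P$ for large $K$. So $k$ is good, and the induction closes.

At $k=N$, the last bound is (4.2). Applying (4.9) to family (c) gives (4.3). ∎

## 5. Convergence for Anosov flows

We return to (1.1), with $\mathcal H=L^2(\Omega)$ and $X\not\equiv0$. The operator $\mathcal L=-iX$ is essentially self-adjoint on $C^\infty(\Omega)$, and $T=X-iz$. Put $\Lambda=(1-\Delta)^{1/2}$ and $\|u\|_a=\|\Lambda^au\|$. We use the Matérn dictionary
$$S=\Lambda^{-s},\qquad Q=\Lambda^{2s},\qquad s>d/2+1. \tag{5.1}$$
By Weyl's law, $\sigma_r\asymp r^{-s/d}$, so Assumption 3.1 holds. Constants may now depend on the flow, $s$, $g$, $q$ and the spectral window.

### 5.1. The size of the viscosity

Let $p(x,\xi)=\xi(X(x))$ be the symbol of $\mathcal L$, where $\xi$ now denotes a covector. Define
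$$\vartheta=\frac d{2s-1}<1,\qquad c_X=\frac{\operatorname{vol}\{p>|\xi|^{2s}\}}{(2\pi)^d},\qquad \varepsilon_N=\Big(\frac{\pi\vartheta c_X}{N\sin(\pi\vartheta/2)}\Big)^{1/\vartheta}.$$

**Lemma 5.1.** *Uniformly on bounded subsets of the upper half-plane, $\kappa_N(z)/\varepsilon_N\to1$, and $\nu\ge c\eta\mathcal T$ for large $N$.*

*Proof.* The self-adjoint pseudodifferential operator $B_0=S\mathcal LS$ has principal symbol $p|\xi|^{-2s}$. By the Birman–Solomyak Weyl law [19, (1.6)], its positive eigenvalues satisfy $\beta_j\sim(c_X/j)^{1/\vartheta}$. Complex conjugation shows that its spectrum is symmetric about zero.

Write $F_A(\kappa)=\operatorname{tr}A(A+\kappa)^{-1}$. Locally uniformly in $\operatorname{Re}w>0$, Riemann sums give
$$\frac{F_{iB_0}(\varepsilon_Nw)}N=\frac1N\sum_j\frac{2\beta_j^2}{\beta_j^2+\varepsilon_N^2w^2}\longrightarrow\frac{\sin(\pi\vartheta/2)}{\pi\vartheta}\int_0^\infty\frac{2\,dx}{1+w^2x^{2/\vartheta}}=w^{-\vartheta}.$$

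To pass to $B=iB_0-izS^2$, let $n=\lceil\delta N\rceil$ and $B'=iB_0-izS^2(I-\Pi_n)$. All three operators have nonnegative real part, and $B-B'$ has rank at most $n$. Hence, for $\kappa=\varepsilon_Nw$,
$$|F_B-F_{B'}|\le\frac{2n|\kappa|}{\operatorname{Re}\kappa},\qquad |F_{B'}-F_{iB_0}|\le\frac{|\kappa z|}{(\operatorname{Re}\kappa)^2}\sum_{r>n}\sigma_r^2=O_\delta(N^{1-1/d}).$$
Since $\delta>0$ is arbitrary, $N^{-1}F_B(\varepsilon_Nw)\to w^{-\vartheta}$. Rouché's theorem gives a solution of (3.7) with $w\to1$, and it is the only solution by Lemma 3.3.

Finally, $\|Tu\|\le C\|u\|_1$ and Weyl's law give $\rho^2\le CN^{(2-2s)/d}$. As $\varepsilon_N\asymp N^{(1-2s)/d}$, the bound on $\nu$ follows. ∎

No chaos has been used so far. For any smooth volume-preserving flow, the deterministic model for Hermitian DMD is the dissipative equation $\partial_tu+Xu+\kappa Qu=0$, with $\kappa\sim\varepsilon_N$.

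### 5.2. Removing the viscosity

Assume from now on that the flow is Anosov and mixing. In particular, $d\ge3$. Let $H$ be the Hamiltonian vector field of $p$, and let $\Psi^{k+}$ denote the pseudodifferential operators that have order $k+\epsilon$ for every $\epsilon>0$.

We quote the following from [15, Lemma 7, Theorem 12 and Section 4.3, arXiv numbering], which uses the calculus of [20]. For every sufficiently large $K_0$, there are a real symbol $G$ of order $0+$ and a variable-order elliptic operator $A$ with symbol $e^G$, invertible on smooth functions and on distributions, with these properties.

- **(F1)** For large $|\xi|$, we have $HG\le0$. Moreover, $HG\le-K_0$ outside a cone on which $|p|\ge c|\xi|$.
- **(F2)** If $P$ has order $k$, then $APA^{-1}-P\in\Psi^{(k-1)+}$. Also $AXA^{-1}=X-\operatorname{Op}(HG)$ modulo $\Psi^{-1+}$.
- **(F3)** On $\mathcal H_A=A^{-1}L^2$, with its maximal domain, $\mathcal L$ has discrete spectrum of finite multiplicity in $\operatorname{Im}z>-1$.

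**Lemma 5.2.** *Let $g$ be smooth with mean zero, and let $R>0$. Then $\mu_g$ has a real-analytic density. There are $C,\kappa_0>0$ such that*
$$|m(z)|\le C,\qquad|\langle\mathcal R_\kappa g,g\rangle-m(z)|\le C|\kappa|$$
*whenever $|z|\le R$, $\operatorname{Im}z>0$, $0<|\kappa|\le\kappa_0$ and $\operatorname{Re}\kappa\ge|\kappa|/2$.*

*Proof.* *Step 1: the kernel.* For large $\operatorname{Im}z$, the $L^2$ resolvent maps smooth functions into a Sobolev space contained in $\mathcal H_A$. The resolvents on $L^2$ and on $\mathcal H_A$ therefore have the same matrix elements between smooth functions. By continuation, this holds throughout the upper half-plane.

These matrix elements are $O(1/\eta)$. So their poles in $\operatorname{Im}z\ge0$ are real and simple, with residues given by the $L^2$ eigenprojections. By mixing, the only such projection is the one onto constants. Since smooth functions are dense in $\mathcal H_A$, the Riesz projections on $\mathcal H_A$ also have range in the constants. Thus
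$$w\in\mathcal H_A,\quad(\mathcal L-z)w=0,\quad\operatorname{Im}z\ge0\quad\Longrightarrow\quad w\text{ is constant}. \tag{5.2}$$
As $g$ has mean zero, $m$ continues holomorphically across $\mathbb R$. This proves the assertions about $\mu_g$ and $|m|$.

*Step 2: an estimate modulo a compact term.* Choose $K_0\ge1+2s\sup|H\log\langle\xi\rangle|$. For $a\in\{0,2s\}$, put $A_a=\Lambda^aA$, and write
$$A_aXA_a^{-1}=X+W,\qquad A_aQA_a^{-1}=\tilde Q .$$
By (F2), $W$ has symbol $-HG-aH\log\langle\xi\rangle$ modulo order $-1+$. By (F1), this symbol plus $C_1p^2\langle\xi\rangle^{-2}$ is at least $1$ for large $|\xi|$, provided $C_1$ is large. The sharp Gårding inequality gives, for smooth $u$,
$$\operatorname{Re}\langle Wu,u\rangle\ge\|u\|^2-C_1\|Xu\|_{-1}^2-C\|u\|_{-1/4}^2 .$$
By (F2) and interpolation,
$$|\langle(\tilde Q-Q)u,u\rangle|\le\tfrac14\|u\|_s^2+C\|u\|_{-1/4}^2 .$$

Let $|\kappa|\le1$ and $F=(X+W-iz+\kappa\tilde Q)u$. Taking the real part of $\langle F,u\rangle$ yields
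$$\|u\|^2+\tfrac14|\kappa|\|u\|_s^2\le\|F\|\|u\|+C_1\|Xu\|_{-1}^2+C\|u\|_{-1/4}^2. \tag{5.3}$$
Next pair $F$ with $\Lambda^{-1}Xu$. The operator $\Lambda^{-1}X$ has order zero, and $\|(W-iz)u\|_{-1/2}\le C\|u\|_{-1/4}$. Hence
$$\|Xu\|_{-1/2}^2\le C\big(\|F\|\|u\|+|\kappa|\|u\|_s^2+\|u\|_{-1/4}^2\big).$$
For every $\delta>0$, we also have $\|Xu\|_{-1}^2\le\delta\|Xu\|_{-1/2}^2+C_\delta\|u\|_{-1/4}^2$. Inserting these bounds into (5.3) with $\delta$ small gives
$$\|u\|\le C\|F\|+C\|u\|_{-1/4}. \tag{5.4}$$

*Step 3: removing the compact term.* We claim that, for small $\kappa_0$ and all smooth $w$ with mean zero,
$$\|A_aw\|\le C\|A_a(T+\kappa Q)w\|. \tag{5.5}$$
Otherwise there are $\kappa_j\to0$, $z_j\to z$ and unit vectors $u_j=A_aw_j$ for which $F_j\to0$. A subsequence converges weakly in $L^2$ and strongly in $H^{-1/4}$. Its limit $u$ is nonzero by (5.4). Then $w=A_a^{-1}u$ lies in $\mathcal H_A$, has mean zero, and solves $(\mathcal L-z)w=0$. This contradicts (5.2).

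*Step 4: comparison.* The function $w_\kappa=(T+\kappa Q)^{-1}g$ is smooth by elliptic regularity, and it has mean zero. For small $\kappa'>0$,
$$(T+\kappa'Q)(w_{\kappa'}-w_\kappa)=(\kappa-\kappa')Qw_\kappa .$$
Applying (5.5) first with $a=0$ and then with $a=2s$,
$$\|A(w_{\kappa'}-w_\kappa)\|\le C|\kappa-\kappa'|\|A_{2s}w_\kappa\|\le C|\kappa-\kappa'|\|A_{2s}g\| .$$
Since $g$ is smooth, $|\langle w_{\kappa'}-w_\kappa,g\rangle|\le C|\kappa-\kappa'|$.

For fixed $z$, we have $\|w_{\kappa'}\|\le\|g\|/\eta$, and every weak limit as $\kappa'\to0$ solves $Tw=g$. Thus $w_{\kappa'}\to T^{-1}g$ weakly, and the result follows. ∎

### 5.3. Counting eigenvalues

**Lemma 5.3.** *At $z=i$ and $\kappa=\kappa_N(i)$, we have $\operatorname{Im}\operatorname{tr}\mathcal R_\kappa\le C\mathcal T$.*

*Proof.* Here $B$ commutes with complex conjugation, so $\kappa>0$ by uniqueness. Suppose that $f=(X+1+\kappa Q)w$. Then $\|w\|^2+\kappa\|w\|_s^2\le\|f\|^2$, and
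$$\|f\|^2=\|Xw\|^2+\|(1+\kappa Q)w\|^2+\kappa\langle[Q,X]w,w\rangle .$$
Since $[Q,X]$ has order $2s$, it follows that
$$\|Xw\|^2+\|w\|^2+\kappa^2\|w\|_{2s}^2\le C\|f\|^2. \tag{5.6}$$

Take a finite partition of unity subordinate to flow boxes. Identify each box with a subset of the $d$-torus on which $X=\partial_1$. Let $\phi$ be one of the cutoffs, and put $b_j=1+\kappa|j|^{2s}$ for $j\in\mathbb Z^d$. By (5.6), the functional $f\mapsto\widehat{\phi w}(j)$ has squared norm at most $C/(j_1^2+b_j^2)$. With $w_r$ the solution for $f=e_r$, this gives
$$\operatorname{Im}\operatorname{tr}\mathcal R_\kappa=\sum_r\big(\|w_r\|^2+\kappa\|w_r\|_s^2\big)\le C\sum_{j\in\mathbb Z^d}\frac{b_j}{j_1^2+b_j^2}.$$
A dyadic shell $|j|\asymp\varrho$ contributes at most $C\varrho^{d-1}\min\{1,\kappa^{-1}\varrho^{1-2s}\}$. The total is $O(\kappa^{-(d-1)/(2s-1)})$, which is $O(\mathcal T)$ by Lemma 5.1. ∎

### 5.4. The convergence theorem

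**Theorem 5.4.** *Let (1.1) be a smooth, mixing, volume-preserving Anosov flow. Use the dictionary (5.1), and put $\mathcal T=N^{1-1/d}$. Let $g$ be smooth with mean zero, and let $R,q>0$. There is a constant $C$ such that, for large $N$, the following hold with probability at least $1-N^{-q}$.*

*(i) For all $|\lambda|\le R$ and $C\mathcal T^{-1}\log^4N\le\eta\le1$,*
$$|m_N(\lambda+i\eta)-m(\lambda+i\eta)|\le\frac{C\log^2N}{\sqrt{\mathcal T\eta}} .$$

*(ii) For all intervals $I\subset[-R,R]$,*
$$|\mu_{g,N}(I)-\mu_g(I)|\le C\,\mathcal T^{-1/2}\log^2N .$$

*(iii) The operator $\mathcal L_N$ has at most $C\mathcal T$ eigenvalues in $[-R,R]$.*

*Moreover, let $t_N=o(\mathcal T/\log^4N)$. Almost surely, for all $f_1,f_2\in L^2(\Omega)$ with mean zero,*
$$\sup_{|t|\le t_N}\big|\langle e^{it\mathcal L_N}\mathcal P_Nf_1,\mathcal P_Nf_2\rangle-\langle e^{it\mathcal L}f_1,f_2\rangle\big|\longrightarrow0. \tag{5.7}$$

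*Proof.* At a single point $z$, (i) follows from Theorem 4.2 and Lemmas 5.1 and 5.2, because $|\kappa|=O(1/N)$. Both transforms are $O(N^2)$-Lipschitz on the stated region. A union bound over an $N^{-3}$-net therefore makes the estimate uniform.

For (ii), let $I$ have endpoints $a$ and $b$, and put $\eta_0=\mathcal T^{-1/2}$. Smoothing a measure $\mu$ by the Poisson kernel of width $\eta_0$ changes $\mu(I)$ by at most
$$C\sum_{x\in\{a,b\}}\int\frac{\eta_0\,d\mu(\lambda)}{\eta_0+|\lambda-x|}.$$
By (i) and Lemma 5.2, both transforms are bounded at $x+iy$ for $\eta_0\le y\le1$. Hence both measures give mass $O(y)$ to $[x-y,x+y]$, and both smoothing errors are $O(\eta_0\log N)$.

The smoothed masses differ by $\pi^{-1}\operatorname{Im}\int_a^b(m_N-m)(\lambda+i\eta_0)\,d\lambda$. Move this segment up to height one. By Cauchy's theorem and (i), the integral has modulus at most
$$C\,\mathcal T^{-1/2}\log^2N\,\Big(1+\int_{\eta_0}^1y^{-1/2}\,dy\Big).$$
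This proves (ii).

The count in (iii) is at most $(1+R^2)\operatorname{Im}\operatorname{tr}(\mathcal L_N-i)^{-1}$. By (4.3) and Lemma 5.3, it is $O(\mathcal T+\sqrt N\log^2N)$. This is $O(\mathcal T)$ because $d\ge3$.

For (5.7), first take $f_1=f_2=g$. Choose $\eta_N$ with $(1+t_N)\eta_N\to0$ and $\mathcal T\eta_N/\log^4N\to\infty$. Let $\phi\in C_c^\infty(\mathbb R)$ with $0\le\phi\le1$. Poisson smoothing at width $\eta_N$ changes $\phi(\lambda)e^{it\lambda}$ by $O((1+|t|)\eta_N)$ in the supremum norm, as one sees from the Fourier transform. So (i) and the Borel–Cantelli lemma give, almost surely,
$$\sup_{|t|\le t_N}\Big|\int\phi(\lambda)e^{it\lambda}\,d(\mu_{g,N}-\mu_g)(\lambda)\Big|\to0 .$$
Taking $t=0$ and using $\mu_{g,N}(\mathbb R)\le\|g\|^2$, we also get
$$\limsup_N\int(1-\phi)\,d\mu_{g,N}\le\int(1-\phi)\,d\mu_g .$$
Letting $\phi$ increase to one along a sequence proves (5.7) for $g$. Polarization extends it to a countable dense set of smooth mean-zero pairs. It then holds for all mean-zero pairs, because the operators involved are contractions. ∎

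**Remark 5.5.** The resolution in (i) is optimal up to the logarithmic factor. If $\eta\to0$ and $\mathcal T\eta/\log^4N\to\infty$, the smoothed measure converges uniformly on $[-R,R]$ to the density of $\mu_g$. If instead $\mathcal T\eta\to0$, part (iii) shows that it concentrates on a set of vanishing length. We do not prove that the exponent in (ii) is optimal.

**Corollary 5.6.** *Suppose that the snapshots are sampled independently from normalized volume, independently of the dictionary, and given equal weights $\operatorname{vol}(\Omega)/M$. There is an exponent $a=a(d,s,q)$ such that (i) and (ii) hold for Hermitian DMD with $M\ge N^a$ snapshots.*

*Proof.* Since $H^s\subset C^1$, the Gaussian variables $\psi_j(x)$ and $X\psi_j(x)$ have variances bounded uniformly in $x$. Each entry of $\mathbf G$, $\mathbf A$ and $\mathbf b$ therefore has mean-square quadrature error $O(1/M)$.

By (G3), the exact Gram matrix is at least $\sigma_{2N}^2I$ outside an event of exponentially small probability. For $\eta\ge1/N$, the inverse in (2.1), formed from the exact matrices, then has norm at most $N\sigma_{2N}^{-2}$. This bound is polynomial in $N$.

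For large $a$, Markov's inequality and the resolvent identity now give the following with probability at least $1-N^{-q-1}$: quadrature changes (2.1) by at most $1/N$ on the region in (i), and it changes the total mass by at most $1/N$. This gives (i), and (ii) follows as before. ∎

## 6. Example: the geodesic flow

Let $\Omega$ be the unit tangent bundle of a closed oriented surface of curvature $-1$, with the Sasaki metric. Let $X$ generate the geodesic flow, which is Anosov and mixing. Let $g$ be the normalized lift of a real Laplace eigenfunction of the surface, with $-\Delta g=E_0g$ and $E_0>0$.

Here $d=3$. With a random dictionary, Theorem 5.4 gives the error $O(N^{-1/3}\log^2N)$ and correct correlations almost up to time $N^{2/3}$. Now use the leading eigenfunctions of the same covariance operator as the dictionary.

**Theorem 6.1.** *Let $V_N$ be the sum of the eigenspaces of $-\Delta$ on $\Omega$ with eigenvalue at most $E$, where $N=\dim V_N$ and $E\to\infty$.*

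*(i) For every $R>0$, the measure $\mu_{g,N}$ has $O(\log N)$ atoms in $[-R,R]$. Some interval $I\subset[-R,R]$ satisfies $|\mu_{g,N}(I)-\mu_g(I)|\ge c/\log N$.*

*(ii) For every $\delta>0$, there is a mean-zero unit vector $f$ such that*
$$\liminf_{E\to\infty}\ \sup_{0\le t\le N^\delta}\big|\langle e^{it\mathcal L_N}\mathcal P_Nf,\mathcal P_Nf\rangle-\langle e^{it\mathcal L}f,f\rangle\big|\ge\tfrac12 .$$

*Proof.* We use the decomposition $X=X_++X_-$ of Guillemin and Kazhdan [21]. The operators $X_\pm$ are complex conjugates of each other and shift the Fourier mode in the fiber angle $\theta$ by $\pm1$. They satisfy
$$X_+^*=-X_-,\qquad[X_+,X_-]=\tfrac k2\ \text{ on mode }k,\qquad\Delta=2(X_+X_-+X_-X_+)+\partial_\theta^2 .$$
For $k\ge0$, let $g_k=X_+^kg/\|X_+^kg\|$ and $g_{-k}=\bar g_k$. Induction gives
$$X_+g_k=a_kg_{k+1},\qquad X_-g_{k+1}=-a_kg_k,\qquad a_k=\tfrac12\sqrt{E_0+k(k+1)},$$
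and $-\Delta g_k=(E_0+2k^2)g_k$. Thus $\mu_{g,N}$ is supported on the spectrum of a tridiagonal matrix with zero diagonal, indexed by $|k|\le n$ for some $n\le N$. On each side of the center, the off-diagonal entries have increasing moduli $a_k\ge k/2$.

Consider a principal block of even length $l$ starting at an index $k\ge1$, with off-diagonal moduli $b_1\le b_2\le\cdots$. Solving the two-term recurrence shows that the block is invertible. The nonzero entries of its inverse have moduli of the form
$$\frac1{b_j}\cdot\frac{b_{j+1}}{b_{j+2}}\cdot\frac{b_{j+3}}{b_{j+4}}\cdots\le\frac2k .$$
The inverse therefore has norm at most $2l/k$. If $l\le k/(4R)$, the block has no eigenvalue in $[-R,R]$.

Cut each side of the matrix into even blocks with $k/(8R)\le l\le k/(4R)$, shortening the last block if necessary. This leaves out $O_R(1)$ indices. Each cut is a perturbation of rank two. The number of atoms in $[-R,R]$ is therefore at most
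$$n_R=\frac{C\log N}{\log(1+1/(8R))}+C_R, \tag{6.1}$$
where $C$ is absolute.

By Lemma 5.2, $\mu_g$ has a nonzero real-analytic density, so it gives positive mass to every interval. One of the gaps between the atoms in $[-R,R]$ then has $\mu_g$-mass at least $c/\log N$. This proves (i).

For (ii), use (6.1) to choose $R$ so small that $6^{n_R}\log N\le N^\delta$ for large $N$. Choose $\phi\in C_c(-R,R)$ so that $f=\phi(\mathcal L)g$ has norm one. This vector has mean zero. Strong resolvent convergence [5, Lemma 4.4], with the core $C^\infty(\Omega)$, gives $f_N:=\phi(\mathcal L_N)g\to f$.

The spectral measure of $\mathcal L_N$ with respect to $f_N$ has at most $n_R$ atoms $\lambda_j$. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le k\le6^{n_R}$ such that $t=k\log N$ satisfies $\cos(t\lambda_j)\ge1/2$ for all $j$. Thus $\log N\le t\le N^\delta$ and
$$\operatorname{Re}\langle e^{it\mathcal L_N}f_N,f_N\rangle\ge\tfrac12\|f_N\|^2 .$$
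The true correlation at time $t$ tends to zero by mixing, and $\|f_N-\mathcal P_Nf\|\to0$. This proves (ii). ∎
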